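# Certifying the Gaussian Wake: An Approximation Scheme by Linear Programming for Wind Farm Layout Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wind Farm Layout Optimization seeks the turbine sites that yield the most energy once wakes are taken into account. Good layouts are easy to find, but hard to certify. The EndoWake model of Fischetti and Fischetti gives dual bounds for endogenous wakes, whose strength depends on the wind each turbine receives. It does so by replacing the standard Gaussian wake with a surrogate, and without a guarantee on the gap. We show that the endogenous Gaussian model itself can be certified to any accuracy, at any farm size. For every $\varepsilon>0$ we construct a linear program, of size nearly linear in the number of grid cells, that yields a layout and a dual bound within a factor $1-\varepsilon$ of each other, for any admissible region and any wind rose. Gaussian wakes are not summable over the plane, and the resulting speeds are not monotone in the layout. Our proof rests on a property that replaces both: the symmetrized wake is positive definite, up to its diagonal and a negligible near-wake term. The guarantee extends to the other standard superposition rules and to EndoWake. We also prove that wakes alone make the Gaussian problem NP-hard, and that no scheme is polynomial in $1/\varepsilon$ unless P = NP.

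**Keywords:** Discrete optimization; OR in energy; wind farm layout optimization; approximation schemes; dual bounds.

## 1 Introduction

In *Wind Farm Layout Optimization* (WFLO), a planner chooses turbine sites and collects the energy that remains after the turbines have slowed one another's wind. Heuristics supply good layouts. What is usually missing is a dual bound proving that little more can be gained.

Fischetti and Fischetti (2026a) took up this question for *endogenous* wakes, in which the wake of a turbine scales with the speed that reaches it. Their EndoWake model describes the flow by linearly many linear constraints. Their work leaves two issues open. First, nothing controls the gap as the farm grows, and it reaches 27% on their instance with a budget of 100 turbines. Second, the certificates concern a surrogate. EndoWake is fitted to the Gaussian wake of Bastankhah and Porté-Agel (2014), and its layouts are judged under that wake. However, its own wakes widen like a square root and fade exponentially, whereas Gaussian wakes widen linearly and fade polynomially (Fischetti and Fischetti, 2026b).

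We resolve both issues in the sense of worst-case complexity, by working with the Gaussian model directly. There are two obstacles. A Gaussian wake decays like $r^{-2}$ inside a cone, so its sum over an $n\times n$ grid grows like $\log n$, and the farm cannot be cut into independent tiles. Moreover, adding a turbine can *raise* the speed at another one, by weakening a wake between them. Thus antitonicity, on which all the cuts of EndoWake rest, fails.

Our contributions are the following.

- *The Gaussian wake is passive.* Its speed equations form a complementarity problem whose matrix is positive definite, with a constant independent of the layout. Local errors therefore cannot build up along the wind, however deep the farm.

- *Some near-optimal layout is uncrowded.* Importance sampling gives a near-optimal layout whose total inverse-square interaction is proportional to its value, with no factor $\log n$.

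- *A nearly linear certificate.* A linear program of size $n^2(\log n)^{\mathrm{poly}(1/\varepsilon)}$ yields a $(1-\varepsilon)$-optimal layout and a matching dual bound (Theorem 1).

- *Hardness from wakes alone.* The problem is NP-hard, and has no fully polynomial scheme unless P = NP, even with zero costs and no separation conflicts (Theorem 2).

The results are theoretical. The dependence on $\varepsilon$ is far too large for computation, and we report no experiments.

Section 2 discusses earlier work, and Section 3 defines the problem and states the main theorem. Sections 4 and 5 prove the two structural results, and Section 6 builds the linear program. Section 7 proves hardness, and Section 8 draws conclusions.

## 2 Related work

Integer programming models for WFLO are mostly built on precomputed pairwise deficits (Turner et al., 2014; Zhang et al., 2014; Fischetti and Monaci, 2016; Pérez-Rúa et al., 2023), and Zhang et al. (2011) use submodularity to accelerate a greedy construction. For endogenous wakes, Fischetti and Fischetti (2026a) prove that their basic relaxation is vacuous at low density, strengthen it by band inequalities, and solve grids up to $10\times10$. Their Dantzig–Wolfe reformulation on tiles reaches $16\times16$ (Fischetti and Fischetti, 2026c). Both methods use antitonicity, and neither has an a priori bound on the gap attained in polynomial time. We know of no earlier approximation scheme for WFLO under the Gaussian wake, endogenous or not.

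Inverse-square interactions also occur in Riesz energy subset selection. That problem is NP-hard in the plane (Emmerich, 2026) and has an approximation scheme that is exponential in the number of selected points (Emmerich and Atta, 2026). Its objective is a pairwise sum to be minimized, with no feedback.

Several of our tools are borrowed. Shifting is due to Hochbaum and Maass (1985), and dynamic programming on shifted quadtrees to Arora (1998); our small family of shifts follows Chan (1998). The upward and downward passes imitate the fast multipole method (Greengard and Rokhlin, 1987). Martin et al. (1990) turn dynamic programs into linear programs. The Fourier argument of Section 4 is of the kind used by Gneiting (2002) for space–time covariances, and error bounds such as (6) are classical in complementarity theory (Mathias and Pang, 1990). The drawing step of Section 7 follows Clark et al. (1990).

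## 3 The problem, and the Gaussian wind model

**The wake.** Let $x$ and $y$ be the downwind and crosswind offsets from a turbine, in rotor diameters. With thrust coefficient $C_T$, growth rate $k>0$ and initial width $\sigma_0>0$, put $b=\sqrt{C_T/8}$ and $\sigma(x)=\sigma_0+kx$. The relative deficit is zero for $x\le0$, and for $x>0$ it is

$$g(x,y)=\Bigl(1-\sqrt{1-\min\{1,\,b^2/\sigma(x)^2\}}\Bigr)\exp\Bigl(-\frac{y^2}{2\sigma(x)^2}\Bigr).\tag{1}$$

Writing $\sigma_1=\sigma(2)$, we assume

$$b<\sigma_1\le\tfrac12,\qquad b^2-\sigma_0\sigma_1\le\tfrac34\,\sigma_0\sqrt{\sigma_1^2-b^2}.\tag{2}$$

For $C_T=8/9$ and the corresponding standard width $\sigma_0=0.2\sqrt2$, this holds for all $k\in[0.03,0.1]$. Indeed, the second inequality reads $0.0141\le0.0170$ at $k=0.03$ and gets easier as $k$ grows. The range contains every growth rate used by Fischetti and Fischetti (2026a).

**Layouts and speeds.** The grid is $\{0,\dots,n-1\}^2$, with $n\ge4$ and a spacing of $\Delta$ diameters. A *layout* is a set $X$ of at most $N_{\max}$ cells, taken from a given allocatable set $\mathcal A$, that respects a minimum separation of at least three diameters.

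For a direction $\theta$ and an offset $z$ measured in cells, $g_\theta(z)$ is the value of (1) at the wind coordinates of $\Delta z$. We set it to zero when $\Delta|z|<3$, which affects no layout. Let $G_\theta=(g_\theta(i-j))_{i,j}$, indexed by the cells under consideration. The deficits $d=d^\theta(X)$ and the relative speeds $w=w^\theta(X)$ are defined on $X$, from upwind to downwind, by

$$d=G_\theta\,T(d),\qquad w=W(d).\tag{3}$$

The functions $T$ and $W$ act componentwise and specify the superposition rule.

| rule | kernel | $T(d)$ | $W(d)$ |
|---|---|---|---|
| local (Niayifar and Porté-Agel, 2016) | $g$ | $(1-d)_+$ | $(1-d)_+$ |
| free-stream (Lissaman, 1979) | $g$ | $1$ | $(1-d)_+$ |
| product (Lanzilao and Meyers, 2022) | $-\ln(1-g)$ | $1$ | $\exp(-d)$ |

Under the product rule, $g_\theta$ denotes the transformed kernel. Our main object is the local rule, $w=(1-G_\theta w)_+$, in which each wake is proportional to the speed at its source. Up to implementation details, it is the model that Fischetti and Fischetti (2026a) use as their common judge.

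**The objective.** A scenario $s\in\mathcal S$ has direction $\theta_s$, speed $V_s$ and probability $p_s$. For a power curve $P$, let $F_s(w)=P(V_sw)$, in units where $\sum_sp_sF_s(1)=1$. With installation costs $c_i$, we maximize

$$E(X)=\sum_{i\in X}\Bigl(\sum_sp_sF_s\bigl(w_i^{\theta_s}(X)\bigr)-c_i\Bigr),$$

and call the maximum $\mathrm{OPT}$.

We assume that, for a constant $\Lambda\ge1$, each $F_s$ is non-decreasing and $\Lambda$-Lipschitz on $[0,1]$ and vanishes on $[0,1/\Lambda]$, and that $0\le c_i\le1-1/\Lambda$. This covers the usual interpolated power curves at speeds below cut-out, provided an isolated turbine earns a fixed margin. A jump at cut-in must be replaced by a ramp, as it is in the EndoWake MILP.

The wake parameters, $\Delta$, the separation and $\Lambda$ are fixed. The letter $C$ denotes positive constants that depend only on them and may change from line to line. Running times count real operations, including evaluations of $P$ and of elementary functions.

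**Theorem 1** (Nearly linear certificates). *Under each of the three rules, and for every $\varepsilon\in(0,1)$, there is a linear program of size $n^2(\log n)^{\mathrm{poly}(1/\varepsilon)}$ whose value $Z$ satisfies*

$$(1-\varepsilon)\,\mathrm{OPT}\le Z\le E(X)\le\mathrm{OPT}$$

*for a layout $X$ read from an optimal solution. Both $Z$ and $X$ are computed deterministically in time $(n^2+|\mathcal S|)(\log n)^{\mathrm{poly}(1/\varepsilon)}$. The wind rose, the power curve and the costs enter only the objective of the program.*

Thus $Z/(1-\varepsilon)$ is a valid dual bound. Since $(\log n)^q\le (Cq)^q\,n^{0.01}$, the algorithm is an efficient polynomial-time approximation scheme.

We first record the elementary estimates on the kernel.

**Lemma 1** (Kernel estimates). *Let $0<\delta\le1/4$.*

*(a) We have $0\le g_\theta(z)\le C/(1+|z|^2)$. Moreover, $g_\theta(z)\ge1/(C|z|^2)$ when the wind coordinates satisfy $x\ge3$ and $|y|\le kx$.*

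*(b) There is a function $0\le g_\theta^\infty(z)\le C/|z|^2$ with $|g_\theta(z)-g_\theta^\infty(z)|\le C/|z|^3$. If $|z|\ge1/\delta$ and $|z-z'|\le2\delta|z'|$, then $|g_\theta(z)-g^\infty_\theta(z')|\le C\delta/|z|^2$.*

*(c) There is a set $\Theta_\delta$ of $O(\delta^{-7})$ directions such that every direction $\theta'$ has a representative $\theta\in\Theta_\delta$ with $|g_{\theta'}(z)-g_\theta(z)|\le C\delta/(1+|z|^2)$ for all $z\in\mathbb Z^2$.*

*Proof.* Part (a) follows from $u/2\le1-\sqrt{1-u}\le u$ on $[0,1]$.

For (b), let
$$g^\infty(x,y)=\frac{b^2}{2k^2x^2}\exp\Bigl(-\frac{y^2}{2k^2x^2}\Bigr)\quad(x>0),$$
and let $g^\infty=0$ for $x\le0$. This function is smooth off the origin and homogeneous of degree $-2$, so its gradient is $O(r^{-3})$ at distance $r$. The amplitude in (1) is $b^2/(2\sigma^2)+O(\sigma^{-4})$. Hence $g(x,y)=g^\infty(x+\sigma_0/k,\,y)+O(r^{-4})$ for $x>0$, and both claims follow.

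For (c), cut the circle at the $O(\delta^{-2})$ directions orthogonal to a nonzero lattice vector shorter than $1/\delta$, and further into arcs of length at most $\delta^7$. Take the cutting points, and one point of each open arc. For $|z|\ge1/\delta$, use (b). For shorter $z$, the coordinate $x$ keeps its sign along an arc, and $(x,y)$ moves by at most $C\delta^6$. As $g$ is $\frac12$-Hölder on $x>0$, it changes by at most $C\delta^3$.

Finally, (2) keeps $g$ bounded away from $1$ at distances of at least three diameters. There $-\ln(1-g)=g+O(g^2)$ is a Lipschitz function of $g$ and is at least $g$, so all the estimates pass to the product rule. ∎

## 4 Passivity

The row sums of $G_\theta$ can be of order $\log n$, so (3) is not a contraction. The following property takes the place of both contraction and antitonicity. We write $\|\cdot\|$ for the Euclidean norm.

**Proposition 1** (Passivity). *Under the local rule, for every layout $X$, direction $\theta$ and vector $u\in\mathbb R^X$,*
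$$\|u\|^2+u^\top G_\theta u\ \ge\ \tfrac19\|u\|^2 .$$

*Proof.* For $x\ge2$, the amplitude in (1) is $\psi(x)/\sigma(x)$, where $\psi=\sigma-\sqrt{\sigma^2-b^2}$. The function $\psi$ is convex and decreases to zero. Extend it to $[0,2]$ by its tangent at $2$, which preserves these properties, and set
$$\Gamma(x,y)=\frac{\psi(|x|)}{\sigma(|x|)}\exp\Bigl(-\frac{y^2}{2\sigma(|x|)^2}\Bigr).$$
Taking the Fourier transform in $y$ and expanding $\sigma(|x|)^2$ gives

$$\Gamma(x,y)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{-\omega^2\sigma_0^2/2}\;e^{\mathrm i\omega y}\;\psi(|x|)\;e^{-\omega^2\sigma_0k|x|}\;e^{-\omega^2k^2x^2/2}\,d\omega.\tag{4}$$

By the criterion of Pólya (1949), a continuous even function that is convex on $[0,\infty)$ and tends to zero is positive definite. This applies to $\psi(|x|)$. The other factors in (4) are a positive constant, a character, and the characteristic functions of a Cauchy and a normal law. Products and mixtures of positive definite functions are positive definite. Hence the matrix of the values of $\Gamma$ at the offsets of $X$ is positive semidefinite.

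Its diagonal entries are, by (2),

$$\Gamma(0,0)=\frac{\psi(2)-2\psi'(2)}{\sigma_0}=1+\frac{b^2-\sigma_0\sigma_1}{\sigma_0\sqrt{\sigma_1^2-b^2}}\le\frac74.\tag{5}$$

Write the matrix as $\Gamma(0,0)\,\mathrm{Id}+G_\theta+G_\theta^\top+R$. The symmetric matrix $R$ vanishes on the diagonal and at offsets with $|x|>2$. Each other entry is a difference of two numbers in $[0,\frac74e^{-2y^2}]$, because $\sigma_1\le1/2$.

Fix a turbine as the origin. In each of the strips $0\le x\le2$ and $-2\le x\le0$, the separation forces the $y$-coordinates of the turbines, the fixed one included, to differ by at least $\sqrt5$. Every absolute row sum of $R$ is therefore at most $7\sum_{m\ge1}e^{-10m^2}<10^{-3}$. It follows that $2u^\top G_\theta u\ge-1.751\|u\|^2$, which implies the claim. ∎

Passivity lets us guess the speeds and check the guess only approximately.

**Proposition 2** (Stability). *Let $X$ be a layout, and let $w=w^\theta(X)$.*

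*(a) Under the local rule, if $v=(1-G_\theta v-e)_+$ for vectors $v,e\in\mathbb R^X$, then*

$$\|v-w\|^2\le9\sum_i|e_i|\,|v_i-w_i|,\qquad\text{and hence}\qquad\|v-w\|\le9\|e\|.\tag{6}$$

*(b) Under each rule, for every non-negative $\tilde d\in\mathbb R^X$ and every $\eta\in(0,1]$,*

$$\|W(\tilde d)-w\|_1\le\eta|X|+\frac3\eta\,\|\tilde d-G_\theta T(\tilde d)\|_1.\tag{7}$$

*Proof.* (a) All reals satisfy $(\alpha_+-\beta_+)^2\le(\alpha-\beta)(\alpha_+-\beta_+)$. Summing over the coordinates gives
$$\|v-w\|^2\le-(v-w)^\top G_\theta(v-w)-e^\top(v-w),$$
and Proposition 1 applies.

(b) Let $e=\tilde d-G_\theta T(\tilde d)$. Under the local rule, apply (a) to $v=W(\tilde d)$. Since $|v_i-w_i|\le1$, we get $\|v-w\|^2\le9\|e\|_1$. Now use $|t|\le\eta+t^2/(4\eta)$. Under the other rules, $e=\tilde d-d$ and $W$ is $1$-Lipschitz. ∎

## 5 Uncrowded layouts

All our errors will be measured by the form
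$$\langle u,v\rangle_*=\sum_{i,j}\frac{u_iv_j}{1+|i-j|^2}.$$
It is an inner product, because $1/(1+r^2)=\int_0^\infty e^{-t(1+r^2)}dt$ is a mixture of Gaussians. Identifying a set with its indicator, we call $\|X\|_*^2$ the *crowding* of $X$. It is at least $|X|$, and it can be of order $|X|\log n$. We show that near-optimality does not require this logarithm.

**Lemma 2** (One direction controls the crowding). *For every non-negative vector $u$ on the grid and every $\theta$,*
$$\|u\|_*^2\le C\bigl(\|u\|^2+u^\top G_\theta u\bigr).$$

*Proof.* Put $\nu=\lceil1/k\rceil+1$ and $m=4\nu$. Take nested partitions of the plane into squares aligned with the wind, of sides $L_\ell=L_0m^\ell$, where $L_0=\max\{1,3/\Delta\}$. Let $u(Q)$ be the sum of $u$ over $Q$, and let $f_\ell=L_\ell^{-2}\sum_Qu(Q)^2$, summed over the squares of level $\ell$. Then $\sum_\ell f_\ell$ is finite and $f_0\le C\|u\|^2$.

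At the first level with $L_\ell\ge|i-j|$, the points $i$ and $j$ lie in equal or touching squares, and $1/(1+|i-j|^2)\le C/L_\ell^2$. Using $2u(Q)u(Q')\le u(Q)^2+u(Q')^2$, we obtain $\|u\|_*^2\le C\sum_\ell f_\ell$.

A square $Q$ of level $\ell+1$ consists of $m$ columns parallel to the wind, each made of $m$ squares of level $\ell$. By Cauchy–Schwarz, $u(Q)^2$ is at most $m$ times the sum of the squared column totals. Expand these squares. The pairs of squares fewer than $\nu$ positions apart contribute at most $2\nu\sum_{Q'\subset Q}u(Q')^2$.

Two points of one column whose squares are at least $\nu$ positions apart have their offset, in one of its two orientations, in the cone of Lemma 1(a). Their distance lies in $[L_\ell,2L_{\ell+1}]$. Therefore
$$f_{\ell+1}\le\tfrac12f_\ell+C\sum_{L_\ell\le|i-j|\le2L_{\ell+1}}g_\theta(i-j)\,u_iu_j .$$
Each pair occurs for at most three values of $\ell$, so summing over $\ell$ proves the lemma. ∎

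**Lemma 3** (Thinning). *Let $X$ be a layout, and let $u\in[0,1]^X$ satisfy $\|u\|_*^2\le C_0\sum_iu_i$. Then $\sum_iu_i\le C\,\mathrm{OPT}$, where $C$ also depends on $C_0$.*

*Proof.* Keep each $i\in X$ independently with probability $\alpha u_i$. The result $Y$ is a layout. Under each rule, $1-w_i^\theta(Y)\le\sum_{j\in Y}g_\theta(i-j)$. Hence
$$\mathrm{OPT}\ge\mathbb E\,E(Y)\ge\frac{\alpha}{\Lambda}\sum_iu_i-C\alpha^2\|u\|_*^2 .$$
Choose for $\alpha$ a sufficiently small constant. ∎

Under the local rule, the speeds $w=w^\theta(X)$ of any layout satisfy $w_i(w_i+d_i)=w_i$. Summing gives $\|w\|^2+w^\top G_\theta w=\sum_iw_i$, so the two lemmas yield

$$\|w\|_*^2\le C\sum_iw_i\le C\,\mathrm{OPT}.\tag{8}$$

This bounds the crowding weighted by the speeds. We cannot simply delete the slow turbines, because they may weaken the wakes of others. Instead we keep a sample of them. The survivors speed up, and together they cast nearly the same wake as before.

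**Proposition 3** (An uncrowded near-optimum). *Under each rule, and for every $\varepsilon\in(0,1)$, some layout $Y$ has $E(Y)\ge(1-\varepsilon)\mathrm{OPT}$ and $\|Y\|_*^2\le C\varepsilon^{-32}\,\mathrm{OPT}$.*

*Proof.* Let $X$ be an optimal layout of minimum cardinality, and let $0<\eta\le1/4$.

*The local rule.* Suppose $\theta\in\Theta_\eta$ represents $\theta'$. For any layout $X'$, apply (6) to $w=w^\theta(X')$ and $v=w^{\theta'}(X')$, with $e=(G_{\theta'}-G_\theta)v$. Lemma 1(c) and (8) give

$$\|w^{\theta'}(X')-w^\theta(X')\|^2\le C\eta\,\langle v+w,v\rangle_*\le C\eta\,\mathrm{OPT}.\tag{9}$$

Form $Y$ by keeping each $i\in X$ independently with probability
$$\pi_i=\min\Bigl\{1,\ \frac1\eta\sum_{\theta\in\Theta_\eta}w_i^\theta(X)\Bigr\},$$
and extend the speeds of $Y$ by zero to $X\setminus Y$.

Fix $\theta\in\Theta_\eta$, and now let $w=w^\theta(X)$. Put $v_i=w_i/\pi_i$ on $Y$ and $v_i=0$ elsewhere. The $v_i$ are independent and have mean $w_i$. Their variances are at most $\eta w_i$, since $\pi_i<1$ implies $w_i\le\eta\pi_i$. Let $e=(\mathrm{Id}+G_\theta)(w-v)$. The *squares* of the kernel are summable, so
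$$\mathbb E\|e\|^2=\sum_j\operatorname{Var}(v_j)\Bigl(1+\sum_ig_\theta(i-j)^2\Bigr)\le C\eta\,\mathrm{OPT}.$$

For $i\in Y$, we have
$$1-(G_\theta v)_i-e_i=1-(G_\theta w)_i-w_i+v_i .$$
If $w_i>0$, this equals $v_i$. If $w_i=0$, it is non-positive and $v_i=0$. Thus (6) applies on $Y$, and $\|v-w^\theta(Y)\|\le9\|e\|$. Also $\mathbb E\|v-w\|^2\le C\eta\,\mathrm{OPT}$. Combining these bounds with (9), for both $X$ and $Y$, we get in every scenario
$$\mathbb E\|w^{\theta_s}(Y)-w^{\theta_s}(X)\|^2\le C\eta\,\mathrm{OPT}.$$

In scenario $s$, only the turbines with $w_i^{\theta_s}(X)>1/\Lambda$ have any power to lose. By (8), there are at most $C\,\mathrm{OPT}$ of them. Costs do not increase, so Cauchy–Schwarz gives
$$\mathbb E\,[\mathrm{OPT}-E(Y)]\le C\sqrt\eta\,\mathrm{OPT}.$$
By (8) and the triangle inequality,
$$\mathbb E\|Y\|_*^2\le\sum_i\pi_i+\|\pi\|_*^2\le C\bigl(|\Theta_\eta|/\eta\bigr)^2\,\mathrm{OPT}\le C\eta^{-16}\,\mathrm{OPT}.$$
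Both random variables are non-negative. By Markov's inequality, some outcome keeps each within three times its mean. Take $\eta=\varepsilon^2/C$.

*The other two rules.* Here a deletion never lowers a speed. By minimality, every $i\in X$ produces power in some scenario, and so has deficit at most $C$ there. Assign $i$ to the representative $\theta\in\Theta_\eta$ of that scenario. This partitions $X$ into classes $X_\theta$. Lemmas 1(c) and 2 give
$$\|X_\theta\|_*^2\le C|X_\theta|+C\eta\|X_\theta\|_*^2 .$$
For a small constant $\eta$, the last term is absorbed on the left. Lemma 3 then gives $\|X_\theta\|_*^2\le C\,\mathrm{OPT}$. There are boundedly many classes, so $Y=X$ works. ∎

## 6 The linear program

We aggregate distant wakes on a quadtree. The aggregation is poor for nearby turbines that lie on opposite sides of a long dividing line, and an optimizer could exploit this. We therefore charge each layout an amount that covers its error and that can be computed one box at a time.

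### 6.1 The quadtree and the charge

Let $K=1/\delta\ge8$ be a power of two that is at least the separation measured in cells. Let $h$ be the least integer with $2^h\ge\max\{n,K^2\}$. For a *shift* $t\in\{0,\dots,K\}$, put $o_t=t\,2^h/(K+1)$. The root square $[-o_t,\,2^{h+1}-o_t)^2$ contains the grid. Split it into quarters recursively, down to side $1$.

The resulting half-open squares are *boxes*, and $\lambda_Q$ is the side of a box $Q$. Boxes of side at least $K^2$ are *blocks*, and those of side $K^2$ are *leaves*. Blocks occupy at most $h$ levels. The *pixels* of a block of side $L$ are its $K^4$ sub-boxes of side $\delta^2L$, so each pixel of a leaf holds one lattice point. We write $z_I$ for the center of a pixel $I$.

Define an aggregated kernel $\tilde g_\theta(i,j)$ as follows. If $i$ and $j$ share a leaf, it is $g_\theta(i-j)$. Otherwise, let $L$ be the side of the smallest block containing both, and let $I\ni i$ and $J\ni j$ be pixels of that block. If $|z_I-z_J|\ge\delta L$, put $\tilde g_\theta(i,j)=g^\infty_\theta(z_I-z_J)$. If not, put $\tilde g_\theta(i,j)=0$ and call the pair *cut*.

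A box of side $\lambda\le2^{h+2}/K$ is *exposed* if it touches the boundary of its ancestor of side $K\lambda/4$. Let $\beta_Q=1$ for exposed boxes and $\beta_Q=\delta$ for all others. The *charge* of $X$ is
$$\Pi_t(X)=\sum_{\text{boxes }Q}\beta_Q\,\frac{|X\cap Q|^2}{\lambda_Q^2}.$$

**Proposition 4** (The charge covers the error). *For every set $X$ of cells:*

*(a) for all $t$ and $\theta$,*
$$\delta\|X\|_*^2+\sum_{i,j\in X}|g_\theta(i-j)-\tilde g_\theta(i,j)|\le C\,\Pi_t(X);$$

*(b) the average of $\Pi_t(X)$ over the shifts is at most $C\delta\|X\|_*^2$.*

*Proof.* (a) For a pair $i,j$, let $\lambda\ge1$ be the least power of two with $\lambda\ge|i-j|$. Their boxes of side $\lambda$ coincide or touch, and $1/(1+|i-j|^2)\le4/\lambda^2$. Hence the pairs for which both these boxes lie in a family $\mathcal F$ contribute to $\|X\|_*^2$ at most

$$36\sum_{Q\in\mathcal F}|X\cap Q|^2/\lambda_Q^2.\tag{10}$$

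Taking all the boxes gives $\delta\|X\|_*^2\le36\,\Pi_t(X)$.

For a pair in different leaves, $i-j$ differs from $z_I-z_J$ by at most $\sqrt2\,\delta^2L$. If the pair is not cut, then $|i-j|\ge\delta L/2\ge K$, and Lemma 1(b) bounds its error by $C\delta/|i-j|^2$. These errors sum to at most $C\delta\|X\|_*^2$.

If the pair is cut, then $|i-j|\le2\delta L$. As $2\delta L$ is a power of two, $K\lambda/4\le L/2$. A midline of the block separates $i$ from $j$, and both their boxes of side $\lambda$ touch it. Both are therefore exposed. Lemma 1(a) and (10), applied to the exposed boxes, bound the remaining errors.

(b) Suppose $K\lambda/4\le2^h$. Since $K+1$ is odd, the numbers $o_t$ are $K+1$ equally spaced points modulo $K\lambda/4$. The box of side $\lambda$ containing $i$ is exposed only if $o_t$ falls in one of two cyclic intervals of length $2\lambda$, one for each coordinate. So its weight $\beta_Q$ has mean at most $C\delta$. For larger $\lambda$, the weight is $\delta$.

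A pair $i,j$ shares a box only if its side is at least $\max\{1,|i-j|/2\}$. Summing $C\delta/\lambda^2$ over these sides gives $C\delta/(1+|i-j|^2)$. ∎

### 6.2 Decisions, states and rewards

Let $\Theta=\Theta_\delta$, and write $[s]$ for the representative of $\theta_s$. Put $\tau=\delta^3/h^2$, and let $\lfloor\cdot\rfloor_\tau$ denote rounding down to a multiple of $\tau$.

**Decisions.** A *decision* at a leaf selects allocatable cells that respect the separation and lie at distance at least $K$ from the boundary of the leaf. For each selected $i$ and each $\theta\in\Theta$, it also guesses a deficit $\tilde d_i^\theta$. The guess is a multiple of $\tau$ in $[0,Ch]$, an interval that contains all true deficits by Lemma 1(a). Put $q_i^\theta=T(\tilde d_i^\theta)$ at selected cells and $q_i^\theta=0$ elsewhere. Given decisions at all the leaves, the set $X$ of selected cells respects the separation.

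**States.** The decisions determine three quantities from the leaves upward.

- The *count* $N(Q)$ of a block is $|X\cap Q|$ at a leaf, and otherwise the sum of the counts of its children. In both cases it is rounded up to $\lceil\log_2(4hK)\rceil$ significant bits.
- The *density* $\mu(Q)$ of a block is $|X\cap Q|/K^4$ at a leaf, and otherwise the mean of the densities of its children. In both cases we apply $\lfloor\cdot\rfloor_\tau$.
- The *source density* $\mu^\theta(I)$ of a pixel is $q_i^\theta$ for the leaf pixel holding $i$. Any other pixel consists of four pixels of a child block, and we apply $\lfloor\cdot\rfloor_\tau$ to the mean of their source densities.

Two further quantities, $H^\theta$ on pixels and $\Phi$ on blocks, are zero at the root and pass downward. Let $Q$ be a block of side $L$ with child $Q'$. Let $I'$ be a pixel of $Q'$, contained in the pixel $I$ of $Q$. Then
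$$H^\theta(I')=\Bigl\lfloor H^\theta(I)+\sum_Jg_\theta^\infty(z_I-z_J)\,(\delta^2L)^2\mu^\theta(J)\Bigr\rfloor_\tau,\qquad \Phi(Q')=\bigl\lfloor\Phi(Q)+\beta_Q\,\mu(Q)\bigr\rfloor_\tau .$$
The sum runs over the pixels $J$ of $Q$ outside $Q'$ with $|z_I-z_J|\ge\delta L$. The *state* of a block consists of $N$, $\mu$ and $\Phi$, together with all the values $\mu^\theta$ and $H^\theta$ on its pixels.

A *plan* is a shift and a decision at every leaf, such that the count at the root is at most $N_{\max}$. Each rounding increases a count by a factor of at most $1+\delta/(2h)$. The root count therefore lies between $|X|$ and $(1+\delta)|X|$, and it is exact when $|X|\le K$. In particular, every plan selects a layout.

**Rewards.** For a selected cell $i$, with leaf $Q_i$ and leaf pixel $I_i$, define
$$\hat d_i^\theta=H^\theta(I_i)+\sum_{j\in Q_i}g_\theta(i-j)\,q_j^\theta,\qquad \varphi_i=\Phi(Q_i)+\sum_{Q:\ i\in Q\subseteq Q_i}\beta_Q\frac{|X\cap Q|}{\lambda_Q^2}.$$
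Without rounding, we would have $\hat d_i^\theta=\sum_j\tilde g_\theta(i,j)q_j^\theta$ and $\sum_i\varphi_i=\Pi_t(X)$.

Rounding lowers each density by at most $h\tau$, and the coefficients in one step of the recursion for $H^\theta$ sum to at most $CK^2$. Hence rounding lowers $\hat d_i^\theta$ and $\varphi_i$ by at most $CK^2h^2\tau=C\delta$. The unit box at $i$ ensures that $\varphi_i\ge\delta$, so
$$\sum_i\varphi_i\le\Pi_t(X)\le C\sum_i\varphi_i .$$
Let $\theta'$ be $\theta$ itself or any direction that $\theta$ represents. By Proposition 4(a) and Lemma 1(c), there is a constant $C_1$ such that, on $X$,

$$\|\hat d^\theta-G_{\theta'}q^\theta\|_1\le C_1\sum_{i\in X}\varphi_i.\tag{11}$$

The *reward* of a selected cell $i$ is

$$\sum_sp_s\Bigl[F_s\bigl(W(\tilde d_i^{[s]})\bigr)-\frac{3\Lambda}{\sqrt\delta}\bigl(|\tilde d_i^{[s]}-\hat d_i^{[s]}|+C_1\varphi_i\bigr)\Bigr]-\Lambda\sqrt\delta-c_i.\tag{12}$$

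It depends only on the decision and the state of the leaf of $i$. The reward of a plan is the sum of (12) over its selected cells.

**Proposition 5** (Plans and layouts).

*(a) A plan that selects $X$ has reward at most $E(X)$.*

*(b) For every layout $X$, some plan has reward at least $E(X)-C\sqrt\delta\,\|X\|_*^2$.*

*Proof.* (a) In scenario $s$, inequality (11) gives
$$\|\tilde d^{[s]}-G_{\theta_s}T(\tilde d^{[s]})\|_1\le\|\tilde d^{[s]}-\hat d^{[s]}\|_1+C_1\sum_i\varphi_i .$$
Apply (7) with $\eta=\sqrt\delta$, and use the Lipschitz bound on $F_s$.

(b) On $X$, let $\tilde d^\theta=\lfloor d^\theta(X)\rfloor_\tau$. The function $T$ is $1$-Lipschitz and the row sums of $G_\theta$ are at most $Ch$. Thus, for $\theta'$ as in (11),

$$\|\tilde d^\theta-G_{\theta'}T(\tilde d^\theta)\|_1\le Ch\tau|X|+C\delta\|X\|_*^2\le C\delta\|X\|_*^2.\tag{13}$$

By (7), the power and cost terms of (12), summed over $X$, are at least $E(X)-C\sqrt\delta\|X\|_*^2$.

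Choose the shift uniformly at random, and delete the turbines at distance less than $K$ from the boundary of their leaf. If $|X|>K$, also delete a uniformly random subset of $X$ of size $\lceil\delta|X|\rceil$. The remaining set $Y$, with the guesses $\tilde d^\theta$, is a plan, since its root count is at most $|X|$.

The shifts are equally spaced modulo $K^2$, so each turbine is deleted with probability at most $C\delta$. The deleted power terms therefore have expectation at most $C\delta|X|$.

It remains to bound the penalties. Apply (13) on $X$, Lemma 1(a) to the deleted sources, and (11) on $Y$. This gives
$$\sum_{i\in Y}\bigl(|\tilde d_i^\theta-\hat d_i^\theta|+C_1\varphi_i\bigr)\le C\delta\|X\|_*^2+C\langle X,X\setminus Y\rangle_*+C\,\Pi_t(X).$$
By the bound on the deletion probability and Proposition 4(b), the right-hand side has expectation at most $C\delta\|X\|_*^2$. The expected reward is thus at least $E(X)-C\sqrt\delta\|X\|_*^2$. ∎

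### 6.3 Proof of Theorem 1

Apply Proposition 3 with $\varepsilon/2$, and take $\delta$ to be a sufficiently small multiple of $\varepsilon^{66}$. By Proposition 5, the largest reward $Z$ of a plan is at least $(1-\varepsilon)\mathrm{OPT}$, and the layout of a best plan has value at least $Z$.

A *configuration* of a leaf is a decision together with a state consistent with it. A configuration of any other block is a choice of states for the block and its four children that obeys the recursions. At a root, we also require $H^\theta=0$, $\Phi=0$ and $N\le N_{\max}$. For a fixed shift, the choices of one configuration per block that agree on all shared states are exactly the plans.

The linear program has a non-negative variable for each shift, block and configuration. It has two kinds of constraints.

1. The variables of the roots, over all shifts, sum to one.
2. For each non-root block and each state, the configurations of the block with that state have the same total weight as the configurations of its parent that assign it that state.

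The objective, to be maximized, weights each leaf configuration by the sum of its rewards (12).

Every plan is a feasible point. Conversely, given a feasible point, sample a root configuration according to its weight. Then sample the configuration of each child, conditionally on the state assigned to it, and continue down to the leaves. This produces a random plan whose marginals are the given weights. Hence the value of the program is $Z$. A best plan is found by dynamic programming from the leaves, keeping the best subtree reward for each state.

There are $K+1$ shifts, with $O(n^2)$ blocks each. A configuration has $O(K^4|\Theta|)=O(K^{11})$ entries. Each entry is a bit, a rounded count, or a multiple of $\tau$ in $[0,CK^2h]$, so it takes $(hK)^{O(1)}$ values. The size of the program, and the work of the recursion, is
$$n^2(hK)^{O(K^{11})}\le n^2(\log n)^{\mathrm{poly}(1/\varepsilon)}.$$
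The scenarios are needed only to tabulate, for each $\theta\in\Theta$, the total probability it represents and the values $\sum_{[s]=\theta}p_sF_s(W(\tilde d))$ at the possible guesses. They do not occur in the constraints, and neither do $P$ and the costs. ∎

### 6.4 EndoWake and root-sum-square superposition

For models of short range, the leaves alone suffice, and the argument reduces to classical shifting.

**Proposition 6** (Short-range models). *Suppose that the relative speeds lie in $[0,1]$, equal $1$ for an isolated turbine, and are antitone in the layout. Suppose also that deleting all turbines farther than $R$ from $i$ changes the speed at $i$ by at most $C/R$. Then a linear program with the size and the guarantee of Theorem 1 exists. It is built by scoring $n^22^{\mathrm{poly}(1/\varepsilon)}$ layouts, each contained in one leaf.*

*Proof.* Drop the guesses, and keep only the count in the state. Reward a turbine with its net expected power in the layout of its own leaf, minus $C\delta$. Turbines in other leaves are farther than $K$ away, so a plan selecting $X$ has reward at most $E(X)$.

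By antitonicity, the deletions in the proof of Proposition 5(b) turn any layout $X$ into a plan of expected reward at least $E(X)-C\delta|X|$.

Finally, $|X|\le C\,\mathrm{OPT}$. Indeed, for a large constant $R$, some residue class modulo $R\mathbb Z^2$ holds at least $|X|/R^2$ of the turbines. In the layout formed by that class, each turbine earns at least $1/(2\Lambda)$. Take $\delta$ to be a small multiple of $\varepsilon$. ∎

This covers EndoWake with any fixed recovery rate $\gamma>0$ and wake factor $\rho<1$. Antitonicity is Proposition 1(d) of Fischetti and Fischetti (2026a). Each propagation step has bounded reach and contracts differences by $\max\{1-\gamma,\rho\}$, so distant turbines have an exponentially small effect.

It also covers root-sum-square superposition (Katic et al., 1986) of Gaussian or Jensen (1983) wakes evaluated in the free stream, because $(\sum_{|z|>R}|z|^{-4})^{1/2}=O(1/R)$.

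## 7 Hardness

The dependence on $1/\varepsilon$ in Theorem 1 cannot be made polynomial, even when the separation constraints play no role.

**Theorem 2** (Hardness from wakes alone). *Fix one of the three rules, with $k\le0.1$, $\Delta=1$ and a separation of three diameters. Fix a power curve as in Section 3 that first reaches its maximum at a rated speed $v_r$ below cut-out. There is a speed $V$ for which WFLO is NP-hard with four equiprobable axial sectors of speed $V$, zero costs, and no two allocatable cells in conflict.*

*On these instances, no $(1-\varepsilon)$-approximation runs in time $\mathrm{poly}(n,1/\varepsilon)$ unless P = NP. Under the Exponential Time Hypothesis, there is $\alpha>0$ such that none runs in time $2^{\varepsilon^{-\alpha}}\mathrm{poly}(n)$.*

*Proof.* Maximum independent set is NP-hard on planar graphs of maximum degree three (Garey and Johnson, 1977). Such a graph can be drawn in polynomial time on an $m\times m$ grid, with $m\ge2$ polynomial in its size, so that the edges are internally disjoint grid paths (Valiant, 1981).

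Let $\ell$ be a large integer constant, put $M=m\ell$, and scale the drawing by $M\ell$. Call the $2m$ scaled grid lines *streets*. Place allocatable cells at the vertices and along the edges, so that each scaled unit segment has cells at both ends and is divided into $M$ gaps of length $\ell$. On one segment of an edge, we may instead use $M-1$ gaps of length $\ell$ or $\ell+1$. We use this freedom to give every edge an even number of interior cells.

Call consecutive cells *adjacent*. Subdividing an edge twice raises the independence number by exactly one. It is therefore NP-hard to decide whether there are $N$ pairwise non-adjacent cells. Set $N_{\max}=N$ and $\xi=b^2/(2k^2\ell^2)$.

*Layouts with no adjacent cells.* Fix a turbine $i$ and an axial wind. We bound $\sum_{j\in X}g_\theta(i-j)$, which is at least $d_i$.

By Lemma 1(a), a street at distance at least $M\ell/2$ from $i$ contributes $O(1/(M\ell^2))$. All such streets together contribute $O(\ell^{-3})$. At most two streets remain, one parallel to the wind and one across it. On these, replacing $g_\theta$ by $g_\theta^\infty$ costs another $O(\ell^{-3})$, by Lemma 1(b).

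Suppose $i$ lies on a parallel street. The turbines of that street are at least $2\ell$ apart, so they contribute at most $\xi\sum_{j\ge1}(2j)^{-2}<0.42\,\xi$. The cross street matters only if it is strictly upwind, at a distance $x\ge\ell$. Its off-axis cells then contribute at most
$$\frac1\ell\int_{\mathbb R} g^\infty(x,y)\,dy=\frac{\sqrt{2\pi}\,k\ell}{x}\,\xi<0.26\,\xi .$$

Otherwise $i$ lies on a cross street, which contributes nothing, and the parallel street is at a distance $|y|\ge\ell$. The function $g^\infty(\cdot,y)$ is unimodal, so that street contributes at most
$$\max_xg^\infty(x,y)+\frac1\ell\int_0^\infty g^\infty(x,y)\,dx\le\Bigl(\frac{2k^2}{e}+k\sqrt{\pi/2}\Bigr)\xi<0.14\,\xi .$$

For large $\ell$, we conclude that $w_i\ge1-0.7\xi$. Set $V=v_r/(1-0.7\xi)$. Then every turbine runs at rated power in every scenario, and $E(X)=|X|$.

*Layouts with adjacent cells.* Let $i$ and $j$ be adjacent turbines, and take the sector in which $j$ is directly upwind of $i$. For large $\ell$, we have $g_\theta(i-j)\ge0.95\xi$. Either $w_j\le1-0.8\xi$, or else $T(d_j)\ge1-0.8\xi$, which gives $d_i\ge0.9\xi$ and $w_i\le1-0.8\xi$. In both cases one turbine runs below the rated speed by a fixed amount. Hence $E(X)\le|X|-\zeta$, for a constant $\zeta\in(0,1]$.

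Thus an independent set of size $N$ has value $N$, and every other layout has value at most $N-\zeta$. An approximation with $\varepsilon=\zeta/(2N)$ finds such a set whenever one exists. Both $n$ and $1/\varepsilon$ are polynomial in the size of the graph, which proves the first two claims. Composing with a polynomial reduction from 3-SAT proves the last. ∎

## 8 Conclusions

Wind farm layout under the endogenous Gaussian wake admits an efficient approximation scheme, and no fully polynomial one unless P = NP. The three features that motivated EndoWake, namely endogenous wakes, a small linear formulation and a dual bound, can be obtained together for the reference wake itself. The gap can be prescribed in advance, and for a fixed gap the formulation is linear in the number of cells up to logarithmic factors.

The key fact is Proposition 1. It shows that, although the wakes are not summable, errors in the speed equations are amplified by at most a factor of nine in the Euclidean norm, on every layout and at every farm size. Unlike our other constants, this one is small, and it may be of use in practical relaxations.

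Our results assume a constant thrust coefficient and growth rate, a Lipschitz power curve, sites on a grid, and no lower bound on the number of turbines. The main question left open is whether passivity survives speed-dependent thrust and wake-added turbulence.
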